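# An exponential lower bound for iterated copositivity cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copositivity cuts tighten the semidefinite bound $\theta'$ on the clique number $\omega$ by means of graphs whose clique number is known. Every truncated bound supplies a new cut, so the method can be iterated, and $2^n$ steps always yield $\omega$ for a graph of order $n$. We prove that $2^{\Omega(n)}$ steps can be necessary: there are graphs with $\theta'=\omega+1$ on which fewer steps give no improvement at all. The cuts may come from arbitrary graphs on subsets of the given vertex set, and may be reused. The lower bound persists if each step uses Lasserre's relaxation of order $cn$ and all cuts with clique number at most $(1-\tau)\omega$ are free, where $\tau>0$ is arbitrary and $c=c(\tau)>0$. On the product of the same graphs with a complete graph of constant order, two steps certify $\omega$.

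**Keywords:** Maximum Clique Problem, Copositive Programming, Semidefinite Programming, Cutting Planes, Proof Complexity.

## 1 Introduction

Let $G$ be a graph with vertex set $V$, order $n$ and clique number $\omega(G)$. The bound $\theta'(G)\ge\omega(G)$ of [14, 20], which sharpens Lovász' bound [13], is the value of a *semidefinite program* (SDP) with one $n\times n$ matrix variable. The hierarchies that refine it quickly become expensive. Bomze, Frommlet and Locatelli [3] proposed a cheaper route: a graph of known clique number gives a copositive matrix, and hence a linear cut for this SDP. They experimented with clique numbers 2 and 3. As ways forward they suggested more cuts, larger clique numbers, and graphs composed of smaller known ones.

We determine how far these ideas lead in the worst case. Once a bound has been computed for a graph, it can be truncated to an integer, and that graph becomes a source of cuts for all later SDPs. This process always reaches $\omega(G)$ within $2^n$ steps. Our main result is that, on suitable graphs, it needs $2^{\Omega(n)}$ steps to improve $\theta'$ at all. This holds for every choice of cuts, even with Lasserre's relaxation of small linear order in each step, and even if all cuts with clique number up to $0.99\,\omega(G)$ are free. The auxiliary graphs must have their vertices in $V$, and a relabelled copy counts as a new graph. The gap left open is one unit.

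Section 2 defines the method and states the result, and Section 3 compares it with earlier work. Section 4 constructs the graphs. Section 5 contains the central argument, an analogue of Turán's theorem for the pseudo-cliques of these graphs. Section 6 completes the proof. Section 7 shows that a product construction from [3] reduces the number of steps on the same instances to two.

We write $\mathcal P$ and $\mathcal N$ for the cones of symmetric $n\times n$ matrices that are positive semidefinite and entrywise nonnegative, respectively, and $A\bullet X=\operatorname{trace}(AX)$. For a graph $H$ with $V(H)\subseteq V$, let $A_H$ be its adjacency matrix and $E_H$ the all-ones matrix on $V(H)$, both padded with zeros. Put $Q_H=E_H-A_H$.

## 2 Iterating copositivity cuts

### 2.1 SDP bounds and derivations

A pair $(H,k)$, with $k\ge0$ an integer, is *valid* if $\omega(H)\le k$. By the Motzkin–Straus theorem [15], the matrix
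$$C_{H,k}=kQ_H-E_H$$
is then copositive. The *cut* of the pair is $C_{H,k}\bullet X\ge0$. For a set $\mathcal D$ of valid pairs let
$$\theta^{\mathcal D}(H)=\max\{E_H\bullet X:\ Q_H\bullet X=1,\ X\in\mathcal P\cap\mathcal N,\ X\text{ satisfies the cuts of }\mathcal D\},\tag{1}$$
where $X$ vanishes outside $V(H)\times V(H)$. The value for the empty graph is $0$. This is the bound of [3]. It is at least $\omega(H)$, and it equals $\theta'(H)$ when $\mathcal D=\emptyset$.

A *derivation* of length $L$ is a sequence $(H_1,k_1),\dots,(H_L,k_L)$ with $\theta^{\mathcal D_i}(H_i)<k_i+1$ for all $i$, where $\mathcal D_i$ consists of the preceding pairs. It *derives* its last pair. By induction all its pairs are valid.

**Proposition 2.1** *The pair $(G,\omega(G))$ has a derivation of length at most $2^n$, with at most two cuts per step.*

*Proof.* List the pairs $(H,\omega(H))$ for all induced subgraphs $H$, by increasing order. Take a nonempty $H$, put $k=\omega(H)$ and choose $v\in V(H)$. We use the cuts of $H-v$ and of the graph induced by the neighbours of $v$. Their clique numbers are at most $k$ and $k-1$.

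Suppose that a feasible $X$, with Gram vectors $\xi_u$, has value at least $k+1$. Let $\sigma=\sum_{u\ne v}\xi_u$, let $\beta$ be the part of this sum over non-neighbours of $v$, and let $\kappa=Q_{H-v}\bullet X$. Then $\kappa+|\xi_v|^2+2\xi_v^\top\beta=1$, and the first cut gives
$$k+1\le|\sigma+\xi_v|^2\le(k+1)\big(|\sigma|^2/k+|\xi_v|^2\big)\le(k+1)\big(\kappa+|\xi_v|^2\big)\le k+1 .$$
Equality forces $\sigma=k\xi_v$, $\xi_v^\top\beta=0$ and $|\sigma|^2=k\kappa>0$. Since $X\in\mathcal N$, we get $|\beta|^2\le\beta^\top\sigma=0$. The second cut now gives $|\sigma|^2\le(k-1)\kappa$, a contradiction. □

### 2.2 Stronger steps and the main result

We prove the lower bound for a more generous procedure. Consider linear functionals $\Lambda$ on the polynomials of degree at most $2r+2$ in variables $x_u$, $u\in V$, with the following properties.

- $\Lambda(1)=1$, and $\Lambda$ is nonnegative on squares and on monomials.
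- $\Lambda$ vanishes on all multiples, within this degree, of $x_u^2-x_u$, of $x_u$ for $u\notin V(H)$, of $x_ux_v$ for distinct $u,v$ not adjacent in $H$, and of $\sum_ux_u-(k+1)$.

Let $\mathcal X_r(H,k)$ be the convex set of the matrices $[\Lambda(x_ux_v)]_{u,v}$. This is Lasserre's relaxation [12] of order $r$ for the cliques of size $k+1$ in $H$. For $r\ge2$ it includes the triangle inequalities of [8].

In an *$(r,\ell)$-derivation*, the cuts available at step $i$ are those of the preceding pairs and those of *all* valid pairs $(H,k)$ with $k\le\ell$. The latter are called *free*. The step is allowed if every matrix in $\mathcal X_r(H_i,k_i)$ violates an available cut.

Again all pairs are valid, since a clique of size $k_i+1$ would give a matrix $xx^\top$ that violates no valid cut. If $X\in\mathcal X_r(H,k)$ satisfies the cuts of $\mathcal D$, then $X/(k+1)$ is feasible in (1) with value $k+1$. Hence every derivation is an $(r,\ell)$-derivation.

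**Theorem 2.2** *For every $\tau\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $m$ there is a graph $G$ of order $n\le m/c$ with*
$$\omega(G)=m-1,\qquad\theta'(G)=m,$$
*such that every $(\lfloor cn\rfloor,(1-\tau)m)$-derivation of $(G,m-1)$ has length at least $2^{cn}$.*

Thus the worst-case length is $2^{\Theta(n)}$. Moreover, let $\mathcal D$ consist of all free pairs and all pairs of such a derivation of length less than $2^{cn}-1$. Then $\theta^{\mathcal D}(G)=\theta'(G)$, because any smaller value would allow $(G,m-1)$ as the next step.

## 3 Comparison with other lower bounds

Theorem 3.1 of [3] shows, for small $r$, that cuts with clique number at most $r+1$ cannot beat order $r$ of the SDP hierarchies. Baek and Vargas [1] recently proved the de Klerk–Pasechnik conjecture, which removes the restriction on $r$. Lower bounds for the hierarchies [11, 19] therefore limit cuts whose clique number is a small fraction of $n$. They do not limit derivations, whose cuts have arbitrary clique numbers. Indeed, in Section 7 two steps beat Lasserre's relaxation of linear order.

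Chvátal [5] proved exponential lower bounds for recursive proofs based on the branching rule used in Proposition 2.1; see [2] for resolution. Pudlák [18] treated linear cutting planes. For the semidefinite Lovász–Schrijver system, exponential bounds are known for tree-like proofs [17], and recently for proofs with reuse [22]. That system has no rounding rule, and its steps have degree two.

Theorem 2.2 concerns the combination of reuse, rounding, quadratic cuts and sum-of-squares steps of linear degree. We know of no earlier lower bound that covers it. Our graphs encode Tseitin systems, which have quasi-polynomial cutting-plane refutations [7].

Several tools are borrowed. The graphs are consistency graphs as in [9], and the pseudo-expectation is that of Grigoriev [11] and Schoenebeck [19]. Proposition 5.3 plays the role of the protection lemmas of cutting-plane theory [6]. Lemma 6.1 uses the coding lemma of [16], and Lemma 6.2 adapts the switching argument of Segerlind, Buss and Impagliazzo [21].

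## 4 The graphs and their pseudo-cliques

### 4.1 Construction

Decreasing $\tau$ strengthens Theorem 2.2, so we may assume that $\tau$ is below an absolute constant, chosen in Section 6.2. Throughout, $m$ is large.

Fix $d=10^5$. Let $B$ be a $d$-regular graph on $[m]$ whose nontrivial eigenvalues have modulus at most $d/100$; such graphs exist by [10]. We call its vertices *nodes* and its edges *short links*. Neighbours and distances of nodes always refer to $B$. By the standard eigenvalue bounds, at least $0.49d|U|$ short links leave any set $U$ with $|U|\le m/2$, and a set $U$ with $|U|\le m/50$ spans at most $0.015d|U|$ of them.

By expansion there is $R=R(\tau)$ such that every set of at least $\tau m/2$ nodes has at least $m/2$ nodes within distance $R$. Add a *long link* between every two distinct nodes at distance at most $R$. The number of links at a node is at most a constant $\Delta=\Delta(\tau)$.

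Give each link $e$ a bit $y_e$, and each node $i$ the equation
$$\sum_{e\ni i}y_e\equiv b_i\pmod 2,\qquad\text{where }\sum_ib_i\text{ is odd}.$$
The *part* $V_i$ consists of the assignments to the links at $i$ that satisfy this equation. The graph $G$ has the disjoint union of the parts as vertex set. Two vertices from different parts are adjacent if they agree on their common links.

We have $m\le n\le2^\Delta m$. The system has no solution, but it has one after any single equation is omitted. Hence $\omega(G)=m-1$. The parts are stable sets, so $\theta'(G)\le m$.

A partial assignment *selects* $u\in V_i$ if it gives all links at $i$ the values prescribed by $u$. A set of vertices is *compatible* with it if none of them contradicts it.

### 4.2 States

Call $S\subseteq[m]$ *closed* if every node outside $S$ has at most $d/10$ neighbours in $S$. Let $\operatorname{cl}(J)$ be the smallest closed set containing $J$, obtained by adding offending nodes one at a time. If $|J|\le m/100$, then $|\operatorname{cl}(J)|\le2|J|$. Otherwise, after $|J|$ additions, we would have a set $U$ of size $2|J|$ spanning more than $d|U|/20$ short links.

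A *state* $\rho$ consists of a set $S=\operatorname{cl}(J)$ with $|J|\le m/100$, and an assignment to all long links and all short links meeting $S$ that satisfies the equations of $S$. Its *width* is the least possible $|J|$. The nodes of $S$ are *fixed*, and those of $F=[m]\setminus S$ are *live*. To *fix* a set $I$ of nodes means to extend $\rho$ to a state on $\operatorname{cl}(S\cup I)$. This increases the width by at most $|I|$.

The unassigned links are the edges of $B[F]$. If $\partial U$ denotes the boundary in this graph, then
$$|\partial U|\ge d|U|/3\qquad\text{for }U\subseteq F,\ |U|\le|F|/2.\tag{2}$$
In particular $B[F]$ is connected. The live equations have residual right-hand sides $b_i^\rho$ with odd sum. For $o\in F$, let $\mu_o$ be the uniform distribution on the completions of $\rho$ that violate only the equation of $o$, with expectation $\mathbb E_o$.

Let $x_u$ be the indicator that $u$ is selected, a function of the unassigned bits. For a set $K$ of unassigned links put $\chi_K=\prod_{e\in K}(-1)^{y_e}$. Define a linear functional $\tilde{\mathbb E}=\tilde{\mathbb E}_\rho$ by
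$$\tilde{\mathbb E}\chi_K=\begin{cases}(-1)^{\sum_{i\in U}b^\rho_i}&\text{if }K=\partial U\text{ with }|U|<|F|/2,\\0&\text{otherwise.}\end{cases}$$

**Lemma 4.1**

(a) *$\tilde{\mathbb E}p^2\ge0$ for every polynomial $p(x)$ of degree at most $m/(2d)$.*

(b) *Let $A\subseteq F$ be such that every node has at most 10 neighbours in $A$, and let $o\in F\setminus A$. On functions of the links meeting $A$, the functionals $\tilde{\mathbb E}$ and $\mathbb E_o$ agree. Both are given by the uniform distribution subject to the equations of $A$.*

(c) *If $p(x)$ has degree at most 10, then $\tilde{\mathbb E}_\rho p$ is the average of $\tilde{\mathbb E}_{\rho'}p$ over the extensions $\rho'$ that fix a given set $I$.*

*Proof.* (a) The polynomial $p$ is a combination of characters $\chi_K$ with $|K|\le|F|$. Call two such sets equivalent if their symmetric difference is a boundary. Inequivalent characters are orthogonal under $\tilde{\mathbb E}$. In the class of $K_0$, write $K=K_0\triangle\partial U_K$, where $|U_K|\le6|F|/d$ by (2). Then $\tilde{\mathbb E}\chi_K\chi_{K'}$ is the product of the signs belonging to $U_K$ and $U_{K'}$. So each class gives a positive semidefinite block of rank one.

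(b) Both functionals vanish on $\chi_K$ unless $K=\partial U$ for some $U$ with $|U|\le|F|/2$. If all links of $K$ meet $A$, then every link leaving $U\setminus A$ ends in $A$. Hence $|\partial(U\setminus A)|\le10|U\setminus A|$, and (2) gives $U\subseteq A$. As $|A|\le10m/d$, both functionals take the value prescribed by the equations of $U$. These are the Fourier coefficients of the stated distribution.

(c) For a monomial, choose $o$ outside its nodes and outside $\operatorname{cl}(S\cup I)$. Under $\mu_o$ all extensions are equally likely, and by (b) both sides equal the expectation under $\mu_o$. □

We record two consequences of (b). First, $\tilde{\mathbb E}x_u$ is a multiple of $2^{-d}$ and $\tilde{\mathbb E}x_ux_v$ is a multiple of $4^{-d}$. The latter is positive if $\{u,v\}$ is a clique of $G$ compatible with $\rho$; otherwise $x_ux_v$ is the zero function. Second, groups of nodes in $A$ with no short link between them select their vertices independently.

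For $T\subseteq[m]$, let $x|_T$ be $x$ with the coordinates outside the parts of $T$ set to zero. A *conflict* for $(H,T)$ is a clique of $G$ with one or two vertices, lying in the parts of $T$, that is not a clique of $H$. We say that $(\rho,T)$ *fits* $(H,k)$ if $T\supseteq F$, $|T|=k+1$, and no conflict is compatible with $\rho$. This property passes to extensions of $\rho$.

**Lemma 4.2** *If $(\rho,T)$ fits $(H,k)$ and $2r+2\le m/(2d)$, then $\tilde{\mathbb E}\big[x|_T\,x|_T^\top\big]\in\mathcal X_r(H,k)$.*

*Proof.* Put $\Lambda(p)=\tilde{\mathbb E}\,p(x|_T)$. Monomials are idempotent, so nonnegativity follows from Lemma 4.1(a). For each $i$ we have $\tilde{\mathbb E}(\sum_{u\in V_i}x_u-1)^2=0$, and Cauchy–Schwarz gives the cardinality constraint. The other constraints hold identically. □

Taking $T=[m]$ shows that $\theta'(G)=m$.

## 5 From a violated cut to a fitting state

Fix a valid pair $(H,k)$ with $H$ nonempty. For $z\in\mathbb R^V$ and an integer $q$ put
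$$a(z)=\sum_{u\in V(H)}z_u,\qquad s(z)=z^\top C_{H,k}z,\qquad g_q(z)=\tfrac12\big(z^\top Q_Hz-a\big)-qa+k\tbinom{q+1}2 .$$
Direct expansion gives
$$s+(a-qk)^2=2kg_q+k(a-qk)=2kg_{q-1}-k(a-qk).\tag{3}$$

For $z\in\mathbb Z_+^V$, the value $g_q(z)$ is a nonnegative integer. To see this, replace each $u\in V(H)$ by $z_u$ non-adjacent copies. The resulting graph has clique number at most $k$ and $\frac12(z^\top Q_Hz-a)$ non-edges. By Turán's theorem this number is at least $\sum_{j=1}^k\binom{n_j}2$ for some integers $n_j\geq 0$ with sum $a$. Finally, $\binom{n_j}2\ge qn_j-\binom{q+1}2$.

### 5.1 Two auxiliary results

**Lemma 5.1** *In every state, and for every constant $w\in\mathbb Z_+^V$, the vector $z=x|_F+w$ satisfies $\tilde{\mathbb E}g_q(z)\ge-1$ and $\tilde{\mathbb E}s(z)\ge-2k$.*

*Proof.* Take an unassigned link $ij$. Draw $y$ from $\mu_i$ and flip this link to obtain $y'$, which has law $\mu_j$. Let $\hat x$ be the indicator vector of the vertices selected by $y$ in $F\setminus\{i\}$ and by $y'$ at $i$. It agrees with $x|_F(y)$ outside $V_i$ and with $x|_F(y')$ outside $V_j$.

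By Lemma 4.1(b), the first and second moments of $\hat x$ equal those of $x|_F$ under $\tilde{\mathbb E}$, except for the products $x_ux_v$ with $u\in V_i$, $v\in V_j$. In both cases these products have nonnegative means that sum to one. Their coefficients lie in $[0,1]$ in $g_q$, and in $[-2,2k-2]$ in $s$. The claims follow from $g_q(\hat x+w)\ge0$ and $s(\hat x+w)\ge0$. □

Call a quadratic polynomial $f(x)$ *rigid* with value $\gamma$ if $\tilde{\mathbb E}(f-\gamma)^2=0$. By Lemma 4.1, $f$ is then rigid with the same value in every extension, and $\tilde{\mathbb E}[(f-\gamma)p]=0$ whenever $\deg p\le m/(2d)$.

**Lemma 5.2** *If a quadratic $f$ with integer coefficients is not rigid, then some extension that fixes at most two nodes lowers $\tilde{\mathbb E}f$ by at least $4^{-d}$.*

*Proof.* Since $\tilde{\mathbb E}(f-\tilde{\mathbb E}f)^2\neq0$, there are $u,v$, possibly equal, with $\tilde{\mathbb E}[(f-\tilde{\mathbb E}f)x_ux_v]\ne0$. Fix their nodes. By Lemma 4.1(c), the values $\tilde{\mathbb E}_{\rho'}f$ have average $\tilde{\mathbb E}f$ and are not all equal. They and $\tilde{\mathbb E}f$ are multiples of $4^{-d}$. □

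This applies to $s(x|_T)$ and $g_q(x|_T)$, because $x_u^2=x_u$.

### 5.2 The rounding step

**Proposition 5.3** *Let $\rho$ be a state of width at most $m/200$, let $T\supseteq F$, and suppose that $\tilde{\mathbb E}s(x|_T)<0$. Then some $(\rho',T')$ fits $(H,k)$, where $\rho'$ extends $\rho$ and has width larger by at most $O(m^{0.9})$. The implied constant is absolute.*

*Proof.* Polynomials are evaluated at $z=x|_T$ unless stated otherwise.

*Step 1: we have $k>m^{0.9}$.* Suppose not. By Lemmas 5.1 and 5.2, after at most $2k4^d$ extensions $s$ is rigid with a value $\gamma<0$. Some $u\in V(H)$ then has $\tilde{\mathbb E}z_u>0$. With $\omega=\omega(H)$ we obtain
$$\tilde{\mathbb E}[a^{\omega-1}s]=\gamma\,\tilde{\mathbb E}a^{\omega-1}<0 .$$
By [1, Theorem 1.2], applied to the complement of $H$, the polynomial $a^{\omega-1}z^\top C_{H,\omega}z$ is a nonnegative combination of monomials and of monomials times squares of linear forms. The same holds for $a^{\omega-1}s$, since $s=z^\top C_{H,\omega}z+(k-\omega)z^\top Q_Hz$. Monomials are idempotent, so this contradicts Lemma 4.1(a).

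*Step 2: some extension has $\tilde{\mathbb E}g_q<0$, with $1\le q\le2m^{0.1}$.* Put $\alpha=\tilde{\mathbb E}a$ and $\sigma^2=\tilde{\mathbb E}(a-\alpha)^2$. Let $q$ be an integer nearest to $\alpha/k$. For a live node $i$ and a compatible $u\in V_i$, put
$$\phi_i(u)=\tilde{\mathbb E}[(a-\alpha)x_u]\big/\tilde{\mathbb E}x_u .$$
Only $i$ and its neighbours contribute, so $|\phi_i|\le d+1$. If $I$ is the set of live nodes with $\phi_i\not\equiv0$, it follows that $\sigma^2\le(d+1)|I|$.

Choose greedily a set $I'\subseteq I$ of $\lceil|I|/\sqrt m\rceil$ nodes at mutual distance at least 3. Let $\rho'$ be a uniformly random extension fixing $I'$, and put $\alpha'=\tilde{\mathbb E}_{\rho'}a$. The vertices $u_i$ selected at the nodes $i\in I'$ are independent and uniform among the compatible ones. Every node $j$ is equal or adjacent to at most one node of $I'$. So Lemma 4.1(b), applied to $I'\cup\{j\}$ for each live $j$, gives
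$$\mathbb E\big[\alpha'-\alpha\mid(u_i)_{i\in I'}\big]=\sum_{i\in I'}\phi_i(u_i).$$
The summands have mean zero and $\mathbb E|\phi_i(u_i)|\ge4^{-d}$. The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum Y_i|\ge c_1\mathbb E(\sum Y_i^2)^{1/2}$ for independent centred variables, with an absolute $c_1>0$. Together with Jensen's inequality it yields
$$\mathbb E|\alpha'-\alpha|\ge c_14^{-d}|I|^{1/2}m^{-1/4}.\tag{4}$$

Suppose that $\tilde{\mathbb E}_{\rho'}g_q\ge0$ and $\tilde{\mathbb E}_{\rho'}g_{q-1}\ge0$ for all $\rho'$. Apply $\tilde{\mathbb E}_{\rho'}$ to (3) and average. Since $|\alpha-qk|\le k/2$ and $|\alpha-qk|\le\mathbb E|\alpha'-qk|$, we get
$$k\,\mathbb E|\alpha'-qk|\le\tilde{\mathbb E}s+\sigma^2+(\alpha-qk)^2<\sigma^2+\tfrac k2\,\mathbb E|\alpha'-qk| .$$
Therefore
$$\mathbb E|\alpha'-\alpha|\le2\,\mathbb E|\alpha'-qk|<4\sigma^2/k\le4(d+1)|I|m^{-0.9}.$$
This contradicts (4), because $|I|\le m$. So $g_q$ or $g_{q-1}$ has negative mean in some extension; call its index $q$. For indices at most $0$ these polynomials have nonnegative coefficients, so $q\ge1$.

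By at most $4^d$ further extensions, make $g=g_q$ rigid with a value $\gamma\in[-1,0)$. The state reached is the one claimed in the proposition, and from now on we call it $\rho$. Further extensions serve only to analyse it. Delete from $T$ the fixed nodes whose selected vertex is not in $H$; this does not affect $g$.

*Step 3: each node has $q-1$ or $q$ non-neighbours.* For $i\in T$ define a quadratic polynomial $\delta_i$ as follows. If the vertex $u$ selected at $i$ lies in $H$, then $\delta_i$ counts the other vertices of $H$, selected in the parts of $T$, that are not adjacent to $u$ in $H$. If $u$ is not in $H$, then $\delta_i=q$.

Removing $u$ from $z$ changes $g$ by $q-\delta_i$. If $u$ is in $H$, adding a second copy of $u$ changes $g$ by $\delta_i+1-q$.

Call $j\in T\setminus\{i\}$ a *partner* of $i$ if $\tilde{\mathbb E}x_ux_v>0$ for some $u\in V_i$ and $v\in V_j$ that lie in $H$ and are not adjacent there. In an extension fixing $i$, Lemma 5.1 applies to $z$ with the vertex at $i$ removed. It gives $\tilde{\mathbb E}\delta_i\le q+1+\gamma<q+1$. By averaging this also holds in $\rho$, so $i$ has at most $4^d(q+1)$ partners.

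In an extension that fixes $i$ and its partners, $\delta_i$ is a constant integer. Applying Lemma 5.1 after removal and after doubling gives $q-2<\delta_i<q+1$. Thus
$$\delta_i\in\{q-1,q\}\quad\text{in every such extension.}\tag{5}$$

*Step 4: we have $\gamma=-1$, and $\delta_i=q-1$ for live $i$.* Let $i$ be live and put $h=g(x|_{T\setminus\{i\}})$. In each extension in (5), $h=g+q-\delta_i$ is rigid with value $\gamma$ or $\gamma+1$. By Lemma 4.1(c),
$$\tilde{\mathbb E}_\rho\big[(h-\gamma)^2(h-\gamma-1)^2\big]=0 .$$
Each monomial here involves at most eight nodes, none of them $i$. By Lemma 4.1(b), we may therefore replace $\tilde{\mathbb E}_\rho$ by the true expectation $\mathbb E_i$.

Under $\mu_i$, however, $h$ is a nonnegative integer. Hence $h=\gamma+1$ almost surely, and $\gamma=-1$. It follows that $\tilde{\mathbb E}_\rho h=\mathbb E_ih=0$. So $\delta_i=q-1$ in all extensions in (5). In particular, every compatible vertex of $V_i$ lies in $H$.

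*Step 5: the fixed nodes.* Let $i\in T$ be fixed, with selected vertex $u$, and suppose that $\delta_i=q$ in some extension in (5).

Assume that one of these $q$ non-neighbours, say $v$, belongs to a node $j$ that is live in $\rho$. Fix the partners of $j$ as well, so that $\delta_j=q-1$. Removing $u$ leaves $g$ unchanged and lowers $\delta_j$ to $q-2$. Doubling $v$ then lowers the value of $g$ to $-2$, contrary to Lemma 5.1.

Thus all $q$ non-neighbours are selected by $\rho$ itself. By (5), $i$ has no further partner, so $\delta_i$ is identically $q$. Deleting $i$ from $T$ therefore leaves $g$ unchanged, and Steps 3 and 4 apply to the smaller set.

After all such deletions, $\tilde{\mathbb E}\delta_i=q-1$ for every $i\in T$, and $\tilde{\mathbb E}a=|T|$. Hence
$$-1=\tilde{\mathbb E}g=\tfrac{q-1}2|T|-q|T|+k\tbinom{q+1}2=-\tfrac{q+1}2\big(|T|-qk\big).$$
This forces $q=1$ and $|T|=k+1$. All $\tilde{\mathbb E}\delta_i$ vanish, so no conflict is compatible with $\rho$. Thus $(\rho,T)$ fits $(H,k)$. □

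## 6 The lower bound

Proposition 5.3 lets us pass from one pair of a derivation to an earlier one, at the price of a larger width. We now show that the width can always be reduced again.

Call a valid pair $(H,k)$ *low* if $k\le(1-\tau)m$, and *high* otherwise. Choose an absolute constant $0<\varepsilon\le1/100$ such that, for large $m$,
$$2^{(d+1)\varepsilon m}\sum_{j\le\varepsilon m}\tbinom mj\le2^{m/20}.$$

### 6.1 Low pairs

**Lemma 6.1** *Let $(H,k)$ be low, and assign uniformly random values to the long links. With probability at least $1-2^{-m/10}$, no state with these values and of width at most $\varepsilon m/2$ fits $(H,k)$, for any $T$.*

*Proof.* There are at most $2^{m/20}$ choices for the closed set $S$, the set $D=[m]\setminus T\subseteq S$, and the values of the short links meeting $S$. Consider one choice.

We have $|D|=m-k-1\ge\tau m/2$. So there are $M\ge0.4m$ live nodes with a long link to $D$. Choose one such link for each of them, and condition on all other long links. We may assume that the equations of $S\setminus D$ hold, since they do not involve the chosen links.

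Let $\Phi$ be the condition, on the $M$ chosen bits, that no conflict for $(H,T)$ is compatible with the assignment. It is necessary for a fit. Each node of $T$ meets at most one chosen link, so $\Phi$ is a conjunction of clauses with at most two literals.

If $\Phi$ holds, the residual right-hand sides of the live equations must have odd sum. Otherwise these equations would be solvable, as $B[F]$ is connected, and a solution would select a clique of size $|T|=k+1$ in $H$.

Flipping one chosen bit changes this sum. Hence no two solutions of $\Phi$ differ in exactly one bit. A 2-CNF in $M$ variables has at most $2^{M/2}$ such isolated solutions [16]. So $\Phi$ has probability at most $2^{-m/5}$, and the union bound finishes the proof. □

### 6.2 High pairs

Fix values of the long links. In this subsection all states have these values, and only vertices compatible with them are considered.

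Put each node into a set $Z$ independently with probability $\pi=\varepsilon/32$. With probability at least $1/2$ we have $|Z|\le\varepsilon m/16$. In that case let $\rho_0$ be a uniformly random state on $\operatorname{cl}(Z)$.

Consider at least $t$ cliques of $G$, each with one or two vertices, on disjoint sets of nodes. At least $t/(2d^2+2)$ of them lie at mutual distance at least 3. Given $Z$, those among them whose nodes lie in $Z$ are selected independently, each with probability at least $4^{-d}$. This follows from Lemma 4.1(b) for the state with $S=\emptyset$, with $o\notin\operatorname{cl}(Z)$. Consequently
$$\Pr[\rho_0\text{ is defined and selects none of the cliques}]\le(1-\pi^24^{-d})^{t/(2d^2+2)}= 2^{-\eta t},\tag{6}$$
where $\eta\in(0,1)$ is absolute.

Put $t_2=\varepsilon m/16$ and $t_1=\eta t_2/(8d)$. We take $\tau\le\varepsilon/16$ so small that $\sum_{j\le\tau m}\binom mj\le2^{\eta t_1/4}$ for large $m$.

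**Lemma 6.2** *For any collection of at most $2^{\eta t_1/4}$ high pairs there is a state $\rho_0$ of width at most $\varepsilon m/16$ with the following property. If a pair of the collection is fitted by an extension of $\rho_0$ of width at most $\varepsilon m/2$, then it is fitted by one of width at most $\varepsilon m/4$.*

*Proof.* There are at most $2^{\eta t_1/2}$ combinations of a pair $(H,k)$ with a set $T$ of size $k+1$. For each of them choose a maximal family of conflicts on disjoint sets of nodes.

- If the family has at least $t_1$ members, require that $\rho_0$ select one of them.
- Otherwise its nodes form a set $J_0$ with $|J_0|<2t_1$ that meets every conflict. For each of the at most $2^{2dt_1}$ choices $\beta$ of one vertex at every node of $J_0$, let $J_1(\beta)$ be the set of nodes outside $J_0$ having a vertex that forms a conflict with a vertex of $\beta$. Mark one such vertex at each of these nodes. If $|J_1(\beta)|\ge t_2$, require that $\rho_0$ select a marked vertex.

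By (6), the probability that $\rho_0$ is defined and fails a requirement is at most
$$2^{\eta t_1/2}\big(2^{-\eta t_1}+2^{2dt_1-\eta t_2}\big)=o(1).$$
So some $\rho_0$ meets all requirements.

Let $(\rho,T)$ fit $(H,k)$, where $\rho$ extends $\rho_0$ and has width at most $\varepsilon m/2$. Then we are in the second case. Extend $\rho$ by fixing $J_0$, and let $\beta$ be the selection there. The extension still fits, so $|J_1(\beta)|<t_2$. Fix $J_1(\beta)$ too, and call the result $\rho^+$.

Now restrict $\rho^+$ to the closure of
$$Z\cup([m]\setminus T)\cup J_0\cup J_1(\beta).$$
The restriction extends $\rho_0$, has width at most $\varepsilon m/4$, and has all its live nodes in $T$. A conflict compatible with it contains a vertex of $\beta$, so all its nodes lie in $J_0\cup J_1(\beta)$. That conflict would be selected by $\rho^+$, which is impossible. Hence the restriction fits. □

### 6.3 Proof of Theorem 2.2

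Choose $c\le2^{-\Delta}$ so small that, for large $m$,
$$2cn+2\le m/(2d)\qquad\text{and}\qquad(n^2+2)2^{cn}\le\min\{2^{m/20},2^{\eta t_1/4}\}.$$
Put $r=\lfloor cn\rfloor$. Suppose that $(G,m-1)$ has an $(r,(1-\tau)m)$-derivation of length $L<2^{cn}$.

By Helly's theorem in $\mathbb R^{n\times n}$, each step needs at most $n^2+1$ of its available cuts. Select such cuts for every step. Let $\mathcal L$ consist of their pairs and the pairs of the derivation, so that $|\mathcal L|\le(n^2+2)L$.

By Lemma 6.1 we can choose values of the long links such that no low pair of $\mathcal L$ is fitted by a state of width at most $\varepsilon m/2$. For these values, take $\rho_0$ from Lemma 6.2, applied to the high pairs of $\mathcal L$.

Call a pair *reached* if it is fitted by an extension of $\rho_0$ of width at most $\varepsilon m/4$. The last pair $(G,m-1)$ is reached, with $T=[m]$. Let $(H_i,k_i)$ be the first reached pair of the derivation, fitted by $(\rho,T)$.

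By Lemma 4.2, the matrix $\tilde{\mathbb E}_\rho[x|_T\,x|_T^\top]$ lies in $\mathcal X_r(H_i,k_i)$. It therefore violates the cut of a pair $(H,k)\in\mathcal L$ selected for step $i$. By Proposition 5.3, this pair is fitted by an extension of $\rho_0$ of width at most $\varepsilon m/4+O(m^{0.9})\le\varepsilon m/2$.

So $(H,k)$ is not low. In particular its cut is not free, and it precedes $(H_i,k_i)$ in the derivation. By Lemma 6.2 it is reached. This contradicts the choice of $i$. □

## 7 One cut suffices on a product

The strong product $K_N*G$, studied in [3, Section 4.1], replaces each vertex $u$ by a clique of copies $(u,1),\dots,(u,N)$. Copies of different vertices are adjacent when the vertices are. Its clique number is $N\omega(G)$. For our graphs, a derivation of $(K_N*G,Nm-1)$ therefore certifies $\omega(G)\le m-1$. The following cut is a $\{0,\frac12\}$-cut in the sense of [4].

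**Theorem 7.1** *For the graphs $G$ of Section 4.1 and $N=\Delta$, the pair $(K_N*G,Nm-1)$ has a derivation of length two.*

*Proof.* Orient the links. For a link $e$ from $i$ to $j$, take the stable set
$$W_e=\{u\in V_i:u_e=1\}\cup\{u\in V_j:u_e=0\}.$$
Also take $V_i$ whenever $b_i+\operatorname{indeg}(i)$ is odd. The number $M$ of these sets is odd, and each vertex $u$ lies in an even number $2w_u\le\Delta+1$ of them.

Let $H$ be induced by the copies $(u,l)$ with $l\le w_u$. Distribute the sets containing $u$ among its copies, two to each. This covers every vertex of $H$ twice by $M$ stable sets. Since $\theta'$ is at most the fractional chromatic number [13], we get $\theta'(H)\le M/2$. So $(H,k)$ with $k=(M-1)/2$ is an admissible first step.

Let $X$ be feasible in (1) for $K_N*G$, without cuts, and suppose that its value is at least $Nm$. Let $\xi$ be the sum of its Gram vectors. For any partition into $Nm$ stable sets $P$, with vector sums $\xi_P$,
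$$Nm\le|\xi|^2\le Nm\sum_P|\xi_P|^2\le Nm .$$
Thus every $\xi_P$ equals $\zeta=\xi/(Nm)\ne0$, and non-adjacent vertices in different classes have orthogonal vectors.

Apply this to the classes $V_i\times\{l\}$, and to the partitions obtained from them by permuting the copies of a vertex. It follows that all copies of $u$ have the same vector $\xi_u$, that non-adjacent vertices have orthogonal vectors, and that $\sum_{u\in V_i}\xi_u=\zeta$. In particular $|\xi_u|^2=\xi_u^\top\zeta$.

For a link $e$ from $i$ to $j$, split the sums over $V_i$ and $V_j$ according to $u_e$, as $\zeta=p_0+p_1=p_0'+p_1'$. The vectors $p_1-p_1'$ and $p_0'-p_0$ are equal and orthogonal, so both vanish. Hence the sum over $W_e$ is $\zeta$ too, and $\sum_uw_u\xi_u=\frac M2\zeta$. Therefore
$$C_{H,k}\bullet X=\Big(k\,\tfrac M2-\tfrac{M^2}4\Big)|\zeta|^2<0 .$$
So this one cut lowers the bound for $K_N*G$ below $Nm$. □

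By contrast, Lasserre's bound of order $\lfloor cn\rfloor$ for $K_N*G$ is still $Nm$, as one sees by substituting $x_u$ for every copy of $u$ in Lemma 4.2.

## 8 Conclusion and outlook

On the vertex set of the given graph, iterated copositivity cuts have worst-case length $2^{\Theta(n)}$. Better separation heuristics cannot change this. Neither can triangle inequalities, hierarchy steps of small linear order, or free access to all cuts with clique number up to a fixed fraction of $\omega$.

The result is asymptotic, with very small constants, and it does not cover relabelled or rescaled cuts or additional vertices. Theorem 7.1 shows that some such restriction is necessary for these graphs. It also suggests computing cuts on a small product $K_N*G$ rather than on $G$. It remains open whether exponentially many steps can be needed to approximate $\omega$ within a constant factor, and how long derivations must be on random graphs.
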